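# How many surrogate constraints does a quadratic convex reformulation need to beat enumeration?

Claude

*Autonomous unpublished manuscript*

**Abstract** A 0–1 program with $J$ nonconvex quadratic constraints has convex reformulations built from surrogate constraints, and one surrogate is known to recover the semidefinite programming (SDP) bound at the root node. We ask how many surrogates, fixed in advance, keep branch-and-bound exponentially below complete enumeration whenever the SDP-based tree is small. Let $n$ be the number of variables, and let $\kappa$ be $n$ times the ratio of the largest norm of a constraint matrix to the feasibility tolerance of the SDP. For fixed $J$, one surrogate suffices if $J=1$, $O(\log\kappa)$ suffice if $J=2$, and $O(\kappa^{(J-2)/2})$ suffice if $J\ge3$. More precisely, there exist that many surrogates, independent of all linear data, that simulate every SDP tree at the cost of a factor $O(n2^{(1-1/(2J+2))n})$ in size. When $\kappa$ lies between a large polynomial in $n$ and $2^{o(n)}$, these numbers are optimal up to a factor $O(\log n)$ for $J=2$ and $n^{O(1)}$ for $J\geq 3$. On the extremal instances, $L$ surrogates give a tree with $L$ leaves, while any $L-1$ force $2^{n-o(n)}$ leaves under arbitrary branching disjunctions.

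**Keywords** Binary QCQP · Quadratic convex reformulation · Surrogate constraint · Semidefinite programming · Branch-and-bound

## 1 Introduction

Consider the binary quadratically constrained quadratic program (QCQP)

$$
\begin{aligned}
(P)\qquad \min\ & c_0^Tx\\
\text{s.t. }& g_j(x)=x^TQ_jx+c_j^Tx+h_j\le0,\quad j=1,\dots,J,\\
& Ax\le b,\quad x\in\{0,1\}^n,
\end{aligned}
$$

where the symmetric matrices $Q_j$ may be indefinite. A quadratic convex reformulation (QCR) is an equivalent problem with a convex continuous relaxation, which can be passed to a standard branch-and-bound (B&B) solver.

The idea goes back to Hammer and Rubin [11]. Billionnet, Elloumi and Plateau [2] chose the convexification by SDP, and quadratic constraints were treated in [1,10]. A recent development is [12]. Zheng, Pan and Cui [18] convexify each $g_j$ by its least eigenvalue and add one *surrogate constraint*, a convexified nonnegative combination of the $g_j$. Under a constraint qualification, they show that the best surrogate attains the SDP bound at the root. They also note that it need not remain best at the other nodes [18, Remark 1].

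A natural remedy is to add several convex quadratic inequalities. The SDP relaxation is described by infinitely many of them [9], and finite families are generated in [8,13,15,17]. These works study bounds and report experiments. Aggregations have also been studied as descriptions of convex hulls of continuous quadratic sets [3,7]. On the side of tree size, Dadush and Tiwari [5] and Dey, Dubey and Molinaro [6] proved exponential lower bounds under general disjunctions, including $2^n$ leaves for a polytope with $2^n$ inequalities. Those bounds concern a given linear formulation. We know of no earlier result that relates the number of surrogates to the size of the best tree they permit.

### 1.1 Research motivation and main contribution

One surrogate pays for the root bound. We ask what must be paid for the tree. Suppose that B&B finishes with few nodes when it solves an SDP at each node. *How many surrogates, fixed at the root, guarantee a tree that is at least exponentially smaller than $2^n$?*

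Let $\delta>0$ be the feasibility tolerance of the SDP, and let $\kappa\ge2$ satisfy

$$
\|Q_j\|\le \kappa\delta/n,\qquad j=1,\dots,J. \tag{1}
$$

The answer is given by

$$
\Lambda_1(\kappa)=1,\qquad \Lambda_2(\kappa)=\log\kappa,\qquad \Lambda_J(\kappa)=\kappa^{(J-2)/2}\quad (J\ge3).
$$

For fixed $J$ we prove the following.

- There exist $O(\Lambda_J(\kappa))$ surrogates, independent of the linear data, with which every SDP tree with $L$ leaves extends to a QCR tree with $O(n2^{(1-1/(2J+2))n}L)$ leaves. For $J=1$, a single surrogate gives $O(n2^{5n/8}L)$ leaves (Theorem 1).
- Let $J\ge2$ and $n^\tau\le\kappa\le2^{o(n)}$, where $\tau$ depends only on $J$. For some $L\ge\Lambda_J(\kappa)/\Lambda_J(n^\tau)$, there is an instance on which $L$ surrogates give $L=2^{o(n)}$ leaves and any $L-1$ force $2^{n-o(n)}$ leaves (Theorem 2).
- An exponential loss is unavoidable even for $J=1$. The loss can be of order $2^{n/2}$ with one surrogate, and $2^{n/4-o(n)}$ with any prescribed subexponential number of them (Theorem 3).

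The lower bounds allow arbitrary disjunctions and surrogates tailored to the instance. They concern reformulations by surrogates, without additional variables or other cuts.

Section 2 defines the reformulations and proves the upper bound. Section 3 proves the lower bounds, and Sect. 4 lists what remains open.

**Notations** We write $v(\cdot)$ for the optimal value, $e$ for the all-ones vector, $e_j$ for the unit vectors, and $U=\{u\in\Re^J_+: e^Tu=1\}$. Matrix norms are spectral, and $S\bullet T=\operatorname{trace}(ST)$. The eigenvalues of a symmetric matrix $S$ are $\lambda_1(S)\le\lambda_2(S)\le\cdots$, and

$$\Phi_r(S)=\lambda_1(S)+\dots+\lambda_r(S).$$

Both $\log$ and the entropy $H$ are in base 2. Implied constants depend only on $J$.

## 2 A spectral approach for choosing the surrogates

### 2.1 A family of reformulations with several surrogates

For $u\in U$ and $d\in\Re^n$, put

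$$
M(u,d)=\sum_{j}u_jQ_j+\operatorname{Diag}(d),\qquad g_{u,d}(x)=\sum_j u_jg_j(x)-\sum_i d_ix_i(1-x_i).
$$

We call $(u,d)$ a *surrogate* if $M(u,d)\succeq0$. The inequality $g_{u,d}(x)\le0$ is then convex and valid for $(P)$. Let $\Sigma_0$ consist of the $J$ eigenvalue convexifications $(e_j,-\lambda_1(Q_j)e)$. Every finite set $\Sigma$ of surrogates gives a QCR

$$
(MP(\Sigma))\qquad \min\{c_0^Tx:\ g_{u,d}(x)\le0\ \ \forall (u,d)\in\Sigma_0\cup\Sigma,\ \ Ax\le b,\ \ x\in\{0,1\}^n\}.
$$

The family of [18] is the case $|\Sigma|=1$.

Fix a cutoff $\zeta<v(P)$. The task of B&B is to exclude all solutions of value at most $\zeta$. For integer $c_0$ and $\zeta=v(P)-1$, this is a proof of optimality. At a fixed cutoff, a quadratic objective simply counts as one of the $J$ constraints. Let

$$\mathcal X=\{x\in[0,1]^n: Ax\le b,\ c_0^Tx\le\zeta\}.$$

We say that $\Sigma$ *closes* a set $F$ if no point of $F\cap\mathcal X$ satisfies all quadratic constraints of $(MP(\Sigma))$.

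An *SDP tree with tolerance $\delta$* is a tree obtained by branching on variables such that, for every leaf $F$ (a face of the cube), the following system is infeasible:

$$
x\in F\cap\mathcal X,\quad X\succeq xx^T,\quad \operatorname{diag}(X)=x,\quad Q_j\bullet X+c_j^Tx+h_j\le\delta\quad(j=1,\dots,J). \tag{2}
$$

The first lemma is a form of the duality in [9]. It needs no constraint qualification.

**Lemma 1** *If (2) is infeasible, then some surrogate $(u,d)$ satisfies $g_{u,d}>\delta$ on $F\cap\mathcal X$. In particular, the $L$ leaves of an SDP tree can be closed by $L$ surrogates.*

*Proof* We may assume $F\cap\mathcal X\ne\emptyset$. Let $\mathcal G$ be the set of pairs $(a,\operatorname{diag}(X)-x)$ with $x\in F\cap\mathcal X$, $X\succeq xx^T$ and $a_j\ge Q_j\bullet X+c_j^Tx+h_j-\delta$ for all $j$. This set is convex and does not contain the origin. It is closed, because a bound on the diagonal of $X\succeq0$ bounds $X$. Hence some linear functional $(u,d)$ is positive on $\mathcal G$.

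Increasing $a$ shows that $u\ge0$. Adding positive semidefinite matrices to $X$ shows that $\sum_ju_jQ_j+\operatorname{Diag}(d)\succeq0$. The choice $X=xx^T+\operatorname{Diag}(x_i-x_i^2)$ shows that $u\ne0$. Normalize so that $u\in U$, and take $X=xx^T$. □

### 2.2 Counting open nodes and covering the multipliers

A surrogate fixed in advance may be much weaker at a leaf than the one given by Lemma 1. The nodes it leaves open will all meet one ellipsoid, and the next lemma counts them. It is a robust version of Odlyzko's observation that an $r$-dimensional subspace contains at most $2^r$ vertices of the cube [16]. We use the standard fact that a bit with mean $\pi$ has entropy at most $2\sqrt{\pi(1-\pi)}$.

**Lemma 2** *Let $\xi$ be a finitely supported random vector in $\Re^n$ whose first $k$ coordinates are binary. Let $S\succeq0$, $1\le r\le k$ and $\alpha>0$. If $4S\bullet\operatorname{Cov}(\xi)<\alpha\Phi_r(S)$, then*

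$$H(\xi_1,\dots,\xi_k)\le r+\alpha(k-r).$$

*Proof* We may assume $\alpha<1$. Let $C=4\operatorname{Cov}(\xi)$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$, and put $\nu_i=\min\{\mu_i,1\}$. For $i\le k$, let $v_i=4\,\mathbb E\operatorname{Var}(\xi_i\mid\xi_1,\dots,\xi_{i-1})$. The chain rule and Jensen's inequality give

$$H(\xi_1,\dots,\xi_k)\le\sum_{i\le k}\sqrt{v_i}.$$

Let $I\subseteq\{1,\dots,k\}$ have $m$ elements. The Gram determinant $\det C_{II}$ is the product, over $i\in I$, of the least mean squared error in predicting $2\xi_i$ by an affine function of the earlier coordinates in $I$. That error is at least $v_i$.

The eigenvalues $\omega_1\ge\dots\ge\omega_m$ of $C_{II}$ have sum at most $m$, and $\omega_i\le\mu_i$ by interlacing. The function $\omega\exp(1-\omega)$ increases on $[0,1]$ and has its maximum at $1$. Therefore

$$
\prod_{i\in I}v_i\le\prod_{i\le m}\omega_i\le\prod_{i\le m}\omega_i\exp(1-\omega_i)\le\prod_{i\le m}\nu_i\exp(1-\nu_i).
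$$

Take square roots. For nonnegative vectors, domination of the products of the $m$ largest entries for every $m$ implies domination of the sums (weak log-majorization implies weak majorization [14, Chap. 5]). Thus

$$
H(\xi_1,\dots,\xi_k)\le\sum_{i\le k}\sqrt{\nu_i}\,\exp\Big(\frac{1-\nu_i}2\Big)\le\sum_{i\le k}\big(2\sqrt{\nu_i}-\nu_i\big). \tag{3}
$$

The last step uses $\exp(y-y^2/2)\le1+y$ with $y=1-\sqrt{\nu_i}\geq 0$.

Write $\lambda_i=\lambda_i(S)$ and $\lambda_0=0$. The trace inequality $S\bullet C\ge\sum_i\lambda_i\mu_i$ and the hypothesis give

$$
\sum_{l=0}^{r-1}(\lambda_{l+1}-\lambda_l)\sum_{i=l+1}^k\nu_i\ \le\ S\bullet C\ <\ \alpha\sum_{l=0}^{r-1}(\lambda_{l+1}-\lambda_l)(r-l).
$$

Hence $\sum_{i=l+1}^k\nu_i<\alpha(r-l)$ for some $l<r$. Bound the first $l$ terms on the right of (3) by $1$, and the others by $2\sqrt{\nu}-\nu\le\alpha+(1/\alpha-1)\nu$. The total is at most

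$$l+\alpha(k-l)+(1-\alpha)(r-l)=r+\alpha(k-r).\qquad\square$$

The relaxation of $(MP(\Sigma))$ implies every convex combination of its constraints. So the multiplier $u$ needed at a leaf only has to be a suitable convex combination of multipliers from $\Sigma$.

To choose these, we use the theorem of Bronshtein and Ivanov [4]. It states that, for $0<\varepsilon\le1$, a compact convex set of diameter at most $2$ in $\Re^D$ is within Hausdorff distance $\varepsilon$ of a polytope with $O_D(\varepsilon^{-(D-1)/2})$ vertices.

**Lemma 3** *Let $J\ge2$ and $\kappa\geq2$, and let $\phi:U\to[0,2\kappa]$ satisfy $|\phi(u)-\phi(u')|\le2\kappa\|u-u'\|_1$. There is a set $W\subseteq U$ of size $O(\Lambda_J(\kappa))$ such that every $u\in U$ is a convex combination $\sum_l\beta_lw^l$ of at most $J$ points of $W$ with*

$$\sum_l\beta_l\phi(w^l)\le2\phi(u)+3/2 .$$

*Proof* Consider the levels $\theta=1,\frac43,(\frac43)^2,\dots$, up to the first one that is at least $2\kappa$. For a level $\theta$ and a set $I\subseteq\{1,\dots,J\}$, put $\varepsilon=\theta/(8J\kappa)\leq 1$ and

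$$E=\{u\in U:\ \phi(u)\le\theta,\ \ \{j:u_j>\varepsilon\}=I\}.$$

If $E\neq\emptyset$, apply [4] with accuracy $\varepsilon/3$ to the closure of $\operatorname{conv}E$, in dimension $J-1$. Move each vertex by at most $2\varepsilon/3$ into $\operatorname{conv}E$, and apply Carathéodory's theorem. This gives $V\subseteq E$ of size $O(\varepsilon^{-(J-2)/2})$ such that every point of $E$ is within distance $\varepsilon$ of $\operatorname{conv}V$.

For $v\in V$, define $v^-$ by $v^-_j=\max\{v_j-\varepsilon,0\}$, and include in $W$ the points

$$w^{v,j}=v^-+(1-e^Tv^-)e_j\in U,\qquad j=1,\dots,J.$$

Since $\|w^{v,j}-v\|_1\le2J\varepsilon$, we have $\phi(w^{v,j})\le3\theta/2$. Summing over $I$ and $\theta$ gives

$$|W|=O\Big(\sum_\theta(\kappa/\theta)^{(J-2)/2}\Big)=O(\Lambda_J(\kappa)).$$

Given $u\in U$, take the least level $\theta\ge\phi(u)$, so that $3\theta/2\le2\phi(u)+3/2$. Take the set $E$ of that level which contains $u$, and a convex combination $\bar v=\sum_{v\in V}\beta_vv$ within distance $\varepsilon$ of $u$. The vector $p=\sum_v\beta_vv^-$ has $p_j=\bar v_j-\varepsilon\le u_j$ for $j\in I$, and $p_j=0$ otherwise. Hence $u-p=(1-e^Tp)\eta$ for some $\eta\in U$, and

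$$u=\sum_{v,j}\beta_v\eta_jw^{v,j}.$$

This combination satisfies the required inequality. Finally, minimizing $\sum_w\beta_w\phi(w)$ subject to $\sum_w\beta_ww=u$ and $\beta\ge0$ is a linear program with $J$ equations, which imply $\sum_w\beta_w=1$. It has an optimal solution with at most $J$ nonzero entries. □

### 2.3 Surrogates that serve every node

We choose the diagonal perturbations without regard to the root bound. Instead, we make a fixed fraction of the spectrum of $M(u,d)$ as small as possible.

**Theorem 1** *Let $n\ge J+1$ and $s=\lfloor n/(J+1)\rfloor$, and let (1) hold with $\kappa\ge 2$. There is a set $\Sigma$ of $O(\Lambda_J(\kappa))$ surrogates, depending only on $Q_1,\dots,Q_J,\delta,\kappa$, with the following property. For all remaining data and every cutoff, every SDP tree with tolerance $\delta$ and $L$ leaves extends, by branching on variables, to a tree with at most*

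$$(n+1)\,2^{\,n-s/2}\,L$$

*leaves, all closed by $\Sigma$. If $J=1$, then one surrogate suffices and $n-s/2$ can be replaced by $n-3s/4$.*

*Proof* Divide all constraints by $\delta$, so that $\delta=1$ and $\|Q_j\|\le\kappa/n$. Put $r=n-s$ and

$$\phi(u)=\inf\{\Phi_r(M(u,d)):\ d\in\Re^n,\ M(u,d)\succeq0\}.$$

The choice $d=(\kappa/n)e$ gives $0\le\phi\le2\kappa$. With $\eta=\kappa\|u-u'\|_1/n$ we have

$$M(u,d)\preceq M(u',d+\eta e)\preceq M(u,d)+2\eta I_n,$$

so $\phi$ satisfies the Lipschitz condition of Lemma 3. If $J\ge2$, take $W$ from that lemma and put $\gamma=2$. If $J=1$, put $W=U=\{1\}$ and $\gamma=1$. For each $w\in W$, let $\Sigma$ contain one surrogate $(w,d(w))$ with $\Phi_r(M(w,d(w)))\le\phi(w)+1/2$.

*Comparison with the surrogate of a leaf.* Let $F$ be a leaf of the SDP tree with $F\cap\mathcal X\neq\emptyset$. Take $(u,d')$ from Lemma 1 and put $S=M(u,d')$. Write $u=\sum_l\beta_lw^l$ as in Lemma 3, or trivially if $J=1$. Put

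$$d=\sum_l\beta_ld(w^l),\qquad T_l=M(w^l,d(w^l)),\qquad T=\sum_l\beta_lT_l=M(u,d).$$

The constraints of $\Sigma$ imply $g_{u,d}\le0$.

For each $l$, eigenvectors of the $r$ smallest eigenvalues of $T_l$ span a subspace of codimension $s$. There are at most $J$ such subspaces, so their intersection has dimension at least $n-Js\ge s$. Let $\Pi$ be the orthogonal projector onto an $s$-dimensional subspace of the intersection. Ky Fan's minimum principle, $T_l\succeq0$ and $\phi(u)\le\Phi_r(S)$ give

$$
\Phi_s(T)\le T\bullet\Pi\le\sum_l\beta_l\Phi_r(T_l)\le\gamma\Phi_r(S)+2 .
$$

Let $\Delta=d-d'$, and number the variables so that $\Delta_1\ge\dots\ge\Delta_n$. Since $T\succeq0$ and $T=S+\operatorname{Diag}(\Delta)\succeq\operatorname{Diag}(\Delta)$, we have $\max\{\Delta_{n+1-i},0\}\le\lambda_i(T)$. Hence, for $0\le f\le s$,

$$
\sum_{i>n-f}\max\{\Delta_i,0\}\le\frac fs\,\Phi_s(T)\le\frac{\gamma f}{s}\,\Phi_r(S)+2. \tag{4}
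$$

*Counting nodes.* Below $F$, branch on $x_1,x_2,\dots$ in turn, skipping variables that are already fixed and stopping at closed nodes. Let $N_k$ be the number of open nodes after $x_1,\dots,x_k$ have been treated. These nodes have distinct values of $(x_1,\dots,x_k)$, so $N_k\le2^r$ for $k<r$.

Now let $k=n-f$ with $0\le f\le s$. Let $p$ minimize $g_{u,d'}$ over $F\cap\mathcal X$. By first-order optimality,

$$g_{u,d'}(x)>1+(x-p)^TS(x-p)\qquad\text{for } x\in F\cap\mathcal X.$$

Each open node contains a point $x\in\mathcal X$ with

$$0\ge g_{u,d}(x)=g_{u,d'}(x)-\sum_{i>k}\Delta_ix_i(1-x_i).$$

Since $0\le x_i(1-x_i)\le1/4$, inequality (4) gives

$$4(x-p)^TS(x-p)<\frac{\gamma f}s\,\Phi_r(S).$$

This is impossible for $f=0$, so $N_n=0$. For $f\ge1$ and $N_k\geq1$, choose one such point in each open node, and let $\xi$ be uniform on the chosen points. Since $S\bullet\operatorname{Cov}(\xi)\le\mathbb E(\xi-p)^TS(\xi-p)$, Lemma 2 applies with $\alpha=\gamma f/s$ and yields

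$$\log N_k\le r+\gamma f(s-f)/s\le r+\gamma s/4 .$$

Thus there are at most $n2^{r+\gamma s/4}$ branchings below $F$, and the number of leaves below $F$ exceeds the number of branchings by one. The exponent equals $n-s/2$ for $\gamma=2$ and $n-3s/4$ for $\gamma=1$. □

**Remark 1** The case $J=1$ contains all linearly constrained 0–1 quadratic programs. There the rule is to minimize the sum of the lower half of the eigenvalues of $Q_1+\operatorname{Diag}(d)\succeq0$. This is a concave minimization problem, and the branching order in the proof uses the SDP certificates. Theorem 1 therefore asserts that the reformulation and the tree exist. It does not give a polynomial algorithm for finding them.

## 3 Tightness of the number of surrogates

A *cover* is a family of convex sets whose union contains $\mathcal X\cap\{0,1\}^n$. The leaves of any B&B tree with convex nodes form a cover, whatever disjunctions it uses. We bound the size of covers whose members are all closed by $\Sigma$.

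All instances below have binary variables $(x_0,z,y)$, objective $x_0$, cutoff $\zeta=0$, and constraints

$$g_j=\tilde g_j(z,y)-Kx_0\le0,$$

where the integer $K$ exceeds every $\tilde g_j$ on the cube. Thus $x_0=0$ on $\mathcal X$, there are feasible solutions with $x_0=1$, and an SDP tree proves that $v(P)=1$. The variables $z$ select one of several subproblems.

We first construct linear forms whose negative curvature is expensive to remove, however the diagonal perturbation is distributed. For $D,N\ge1$, let $\Gamma=2(D+1)(N+1)^{D+1}$ and define the $(D+1)\times N$ matrix

$$G_{li}=\Gamma\, i^{\,l},\qquad l=0,\dots,D,\quad i=1,\dots,N.$$

Each entry of $Gy$ takes at most $(N+1)^{D+1}$ values on $\{0,1\}^N$. So there is a binary $y^*$ for which $t(y)=(t_0,\dots,t_D)=G(y-y^*)$ vanishes on a set $Y\subseteq\{0,1\}^N$ with

$$|Y|\ge2^N/(N+1)^{(D+1)^2}. \tag{5}$$

**Lemma 4** *Let $R$ be symmetric of order $D+1$, let $\nu=\max\{0,-\lambda_1(R)\}$, and suppose that $M=G^TRG+\operatorname{Diag}(d)\succeq0$. If $Y'\subseteq Y$ has more than $2^{2D+3}$ points, then its barycenter $\bar y$ satisfies $t(\bar y)=0$ and*

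$$\sum_id_i\bar y_i(1-\bar y_i)\ge(D+1)\nu .$$

*Proof* Clearly $t(\bar y)=0$. Let $\xi$ be uniform on $Y'$. Since $G\xi$ is constant, the sum in question equals $M\bullet\operatorname{Cov}(\xi)\ge0$. So we may assume $\nu>0$.

Put $r=2D+2$. Then $N\geq H(\xi)>r+1$, and Lemma 2 with $k=N$ and $\alpha=1/N$ gives

$$M\bullet\operatorname{Cov}(\xi)\ge\frac{\Phi_r(M)}{4N}\ge\frac{\lambda_r(M)}{4N}.$$

It remains to show that $\lambda_r(M)\ge4N(D+1)\nu$.

Let $\omega$ be a unit vector with $\omega^TR\omega=-\nu$, and let $I$ be any set of $D+1$ indices. Consider the Vandermonde matrix formed by the columns $I$ of $G/\Gamma$. The rows of its inverse are the coefficient vectors of the Lagrange polynomials with nodes $I$, and each has $\ell_1$-norm at most $(N+1)^D$. Hence there is a vector $v$ supported on $I$ with $Gv=\omega$ and

$$\|v\|^2\le\frac{(D+1)(N+1)^{2D}}{\Gamma^2}\le\frac1{4N(D+1)}.$$

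From $0\le v^TMv=-\nu+\sum_id_iv_i^2$ we get $d_i\ge4N(D+1)\nu$ for some $i\in I$. As $I$ was arbitrary, this inequality fails for at most $D$ indices.

The vectors that vanish at those indices and lie in the kernel of $G$ form a subspace of codimension at most $2D+1=r-1$. On that subspace, $v^TMv\ge4N(D+1)\nu\|v\|^2$. The Courant–Fischer theorem completes the proof. □

**Theorem 2** *For every $J\ge2$ there is a constant $\tau$ with the following property. Let $n\ge2$ and $n^\tau\le\kappa\le2^{n/\tau}$. Then there are a rational instance of $(P)$ with $n$ variables and $J$ quadratic constraints, a tolerance $\delta$ satisfying (1), and an integer $L$ with*

$$\Lambda_J(\kappa)/\Lambda_J(n^\tau)\le L\le\kappa^J,$$

*such that the following hold at the cutoff $v(P)-1$.*

(i) *There is an SDP tree with tolerance $\delta$ and $L$ leaves. Hence $L$ surrogates suffice for a tree with $L$ leaves.*

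(ii) *If $|\Sigma|<L$, then every cover closed by $\Sigma$ has at least $2^n/\kappa^\tau$ members.*

*Proof* We give one construction for $J\ge3$ and one for $J=2$. In both, $y\in\{0,1\}^N$, the vector $z$ has $L$ admissible binary values, and

$$\sum_ju_j\tilde g_j(z,y)=t(y)^TR(u)\,t(y)+V_z(u) \tag{6}$$

for a symmetric matrix $R(u)$ and a scalar $V_z(u)$. We first reduce (i) and (ii) to properties of $R$ and $V$.

*Reduction of (i).* Suppose that $(x,X)$ satisfies (2), with $x_0=0$ and $z$ binary. Then $Z=X-xx^T\succeq0$ vanishes outside its $y$-block $Z_y$. Summing the last constraints in (2) with weights $u\in U$ gives

$$R(u)\bullet\Theta+V_z(u)\le\delta,\qquad \Theta=G\big[(y-y^*)(y-y^*)^T+Z_y\big]G^T. \tag{7}$$

The matrix in brackets is positive semidefinite, with diagonal entries $|y_i-y_i^*|\le1$. Thus $\Theta\succeq0$ and $\Theta_{00}\le\rho^2$, where $\rho=\Gamma N$. For each $z$ we will exhibit a $u$ that contradicts (7).

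*Reduction of (ii).* Let $\nu(u)=\max\{0,-\lambda_1(R(u))\}$. Say that $u$ *serves* $z$ if $V_z(u)>(D+1)\nu(u)$. We will verify the following:

$$\text{each }u\in U\text{ serves at most one }z,\text{ and }e_1,\dots,e_J\text{ serve none.} \tag{8}$$

If $|\Sigma|<L$, then by (8) some $z$ is served by no multiplier of $\Sigma_0\cup\Sigma$. Suppose that a convex set contains more than $2^{2D+3}$ of the points $(0,z,y)$ with $y\in Y$. It then contains their barycenter $(0,z,\bar y)\in\mathcal X$.

For each $(u,d)\in\Sigma_0\cup\Sigma$, Lemma 4 applies to the $y$-block of $M(u,d)$ and gives

$$g_{u,d}(0,z,\bar y)\le V_z(u)-(D+1)\nu(u)\le0.$$

So the set is not closed by $\Sigma$. By (5), every cover closed by $\Sigma$ has at least

$$2^{N-2D-3}/(N+1)^{(D+1)^2} \tag{9}$$

members.

*Construction for $J\ge3$.* Let $D=J-2$, $\ell\ge1$ and $\varepsilon=4^{-\ell-1}$. The vector $z$ has $D\ell$ bits, and encodes a grid point $a\in(0,1]^D$ by

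$$a_i=2^{-\ell}\Big(1+\sum_{l=0}^{\ell-1}2^lz_{il}\Big).$$

Thus $L=2^{D\ell}$ and $N=n-1-D\ell$. Put

$$
\tilde g_i=2a_i-2t_0t_i\quad(1\le i\le D),\qquad \tilde g_{J-1}=t_0^2-1,\qquad \tilde g_J=\sum_{i=1}^Dt_i^2-\|a\|^2+\varepsilon .
$$

With $\hat a=(1,a)$, identity (6) holds with

$$
t^TR(u)t=u_{J-1}t_0^2-2\sum_{i=1}^Du_it_0t_i+u_J\sum_{i=1}^Dt_i^2,\qquad V_z(u)=\varepsilon u_J-\hat a^TR(u)\hat a .
$$

For (i), branch on all of $z$, and take $u$ proportional to $(a,\|a\|^2,1)$. Then $t^TR(u)t=u_J\sum_i(t_i-a_it_0)^2$. Hence $R(u)\succeq0$ and $V_z(u)=\varepsilon u_J\ge\varepsilon/(2D+1)$. This contradicts (7) for $\delta=\varepsilon/(2D+2)$.

For (8), let $R'=R(u)+\nu(u)I_{D+1}\succeq0$. Since $\|\hat a\|^2\le D+1$, every served grid point satisfies $\hat a^TR'\hat a<\varepsilon u_J$. But two distinct grid points $a,a'$ satisfy

$$
\hat a^TR'\hat a+\hat a'^TR'\hat a'\ge\tfrac12(\hat a-\hat a')^TR'(\hat a-\hat a')\ge\tfrac12u_J\|a-a'\|^2\ge2\varepsilon u_J .
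$$

So at most one is served. None is served if $u_J=0$. None is served by $e_J$ either, since then $\hat a^TR'\hat a=\|a\|^2>\varepsilon$.

We have $\|Q_j\|\le\|G\|^2+1$, so $n\|Q_j\|/\delta\le n^{\tau_0}4^\ell$ for some $\tau_0$ depending only on $J$. Choose the largest $\ell$ with $n^{\tau_0}4^\ell\le\kappa$. If $\tau\ge\tau_0+2$, then $\ell\ge1$, condition (1) holds, and $(\kappa/n^\tau)^{D/2}\le L\le\kappa^{D/2}$.

*Construction for $J=2$.* Let $D=1$ and $N=n-L$. The vector $z$ has $L-1$ bits, subject to the linear constraints $z_1\ge\dots\ge z_{L-1}$. Put $a_l=(32\rho^2)^{-l}$ for $l=1,\dots,L$. The affine function $a=a_1+\sum_{l<L}(a_{l+1}-a_l)z_l$ takes the values $a_1,\dots,a_L$ on the admissible $z$. Put

$$\tilde g_1=t_1^2-a^2,\qquad \tilde g_2=4\rho a-2t_0t_1 .$$

Then (6) holds with

$$R(u)=\begin{pmatrix}0&-u_2\\-u_2&u_1\end{pmatrix},\qquad V_z(u)=4\rho au_2-a^2u_1 .$$

For (i), branch on $z_1,z_2,\dots$ until a zero appears or the bits run out. There are $L$ leaves, and in each the linear constraints determine $z$. Take $u_2/u_1=a/\rho$, so that $u_1>1/2$ and $R(u)\succeq-u_1(a/\rho)^2\operatorname{Diag}(1,0)$. The left side of (7) is then at least

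$$u_1(-a^2+4a^2-a^2)>a^2.$$

This contradicts (7) for $\delta=a_L^2$.

For (8), note that

$$\nu(u)=\frac{2u_2^2}{u_1+\sqrt{u_1^2+4u_2^2}}\ge u_2^2 .$$

If $u$ serves $z$, then $4\rho au_2>a^2u_1+u_2^2$. This gives $u_2<4\rho a\le1/2$, hence $u_1>1/2$, and hence $u_2>a/(8\rho)$. The open intervals $(a_l/(8\rho),\,4\rho a_l)$ are pairwise disjoint and contain neither $0$ nor $1$. This proves (8).

Here $n\|Q_j\|/\delta\le n^{\tau_0L}$ for an absolute constant $\tau_0\ge1$. Choose $L=\lfloor\log\kappa/(\tau_0\log n)\rfloor$. If $\tau\ge2\tau_0$, then $L\geq2$, condition (1) holds, and $\log\kappa/\log(n^\tau)\le L\le\log\kappa$.

In both constructions, $z$ has at most $J\log\kappa\le Jn/\tau$ bits. For $\tau$ large enough, it follows that $N\ge1$ and that (9) is at least $2^n/\kappa^\tau$. □

**Example 1** For $J=3$, the constraints at $x_0=0$ read

$$t_0t_1\ge a,\qquad t_0^2\le1,\qquad t_1^2\le a^2-\varepsilon .$$

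Each of the $2^\ell$ values of $a$ is refuted by its own square $(t_1-at_0)^2$, so $2^\ell$ surrogates give a tree with $2^\ell$ leaves. With one surrogate fewer, (9) forces at least $2^{n-\ell-6}/n^4$ leaves. For $\ell=\lfloor\sqrt n\rfloor$, every polynomial-size set of surrogates therefore needs $2^{n-O(\sqrt n)}$ leaves.

**Remark 2** Fix $J\geq 2$, let $n^\tau\le\kappa\le2^{o(n)}$, and consider instances that have an SDP tree with $2^{o(n)}$ leaves. By Theorem 1, $O(\Lambda_J(\kappa))$ surrogates always permit a tree with $2^{n-\Omega(n)}$ leaves. By Theorem 2, fewer than $\Lambda_J(\kappa)/\Lambda_J(n^\tau)$ do not. The ratio of these two numbers does not depend on $\kappa$.

The last result shows that Theorem 1 must lose an exponential factor.

**Theorem 3** *For all $\ell,m\ge1$ there is an instance of $(P)$ with $J=1$, with $n=2\ell m+\ell+1$ variables, and with integer data of magnitude $n^{O(1)}$, such that the following hold at the cutoff $v(P)-1$. There is an SDP tree with tolerance $1$ and $2^\ell$ leaves. For nonempty $\Sigma$, every cover closed by $\Sigma$ has at least $2^{\vartheta m-1}$ members, where*

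$$\vartheta=\ell\quad\text{if }|\Sigma|=1,\qquad \vartheta=\frac\ell2-\sqrt{\frac{\ell\ln(2|\Sigma|)}2}\quad\text{otherwise.}$$

*Proof* Let $N=\ell m$, $B=4N(N+2)$ and $w(\sigma)=1+(B^2m^2-1)\sigma$. Take $z\in\{0,1\}^\ell$ and blocks $y^{p,0},y^{p,1}\in\{0,1\}^m$ for $p=1,\dots,\ell$. With $\eta_{p,\sigma}=e^Ty^{p,\sigma}$, put

$$
\tilde g_1=2+\sum_{p=1}^\ell\big[w(z_p)\eta_{p,0}+w(1-z_p)\eta_{p,1}-2B\eta_{p,0}\eta_{p,1}\big].
$$

Fix $z$. In (2), the products involving $z$ are then exact. Since $X\succeq0$ has diagonal $x$, the lifted value of $\eta_{p,0}\eta_{p,1}$ is at most $m\sqrt{\eta_{p,0}\eta_{p,1}}$. As $w(0)w(1)=B^2m^2$, each lifted bracket is nonnegative. So branching on $z$ gives an SDP tree with tolerance $1$.

The matrix $Q_1$ has zero diagonal. Every surrogate therefore has $d\ge0$, and $d_id_{i'}\ge B^2$ whenever $i$ is in block $(p,0)$ and $i'$ is in block $(p,1)$. So it has a pattern $\sigma\in\{0,1\}^\ell$ such that $d\ge B$ on every block $(p,\sigma_p)$. For the eigenvalue convexification, $d\ge B$ everywhere.

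Choose $z$ to agree with the pattern of each member of $\Sigma$ in at least $\vartheta$ positions. If $|\Sigma|=1$, take $z=\sigma$. Otherwise, Hoeffding's inequality shows that a random $z$ fails for a given member with probability at most $1/(2|\Sigma|)$.

Consider the $2^N$ binary points with this $z$, with $x_0=0$, and with $y^{p,1-z_p}=0$ for all $p$. On their convex hull, $g_1\le N+2$. Suppose that a convex set contains at least $2^{N-\vartheta m+1}$ of them. Let $\xi$ be uniform on those it contains, with mean $\bar x$.

For each member of $\Sigma_0\cup\Sigma$, we have $d\ge B$ on a set $I$ of at least $\vartheta m$ of the $N$ varying coordinates. The other coordinates carry at most $N-\vartheta m$ bits, so

$$
1\le H(\xi_I)\le\sum_{i\in I}2\sqrt{\bar x_i(1-\bar x_i)}\le2\Big(N\sum_{i\in I}\bar x_i(1-\bar x_i)\Big)^{1/2}.
$$

Hence $g_{1,d}(\bar x)\le N+2-B/(4N)=0$, and the set is not closed by $\Sigma$. The bound on covers follows. □

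**Remark 3** For $\ell=1$ and one surrogate, two SDP leaves become at least $2^{n/2-2}$ leaves. For at most $k=2^{o(n)}$ surrogates, take $\ell$ of order $\sqrt{n\ln(2k)}$. Then $2^{o(n)}$ SDP leaves become at least $2^{n/4-o(n)}$ leaves.

The first bound is sharp, up to a constant factor, for $J=1$ and two-leaf SDP trees. Indeed, of the two vectors $d$ given by Lemma 1, one exceeds the other in at most $n/2$ coordinates. That vector closes its own leaf, and it closes the other leaf once those coordinates are fixed. This gives at most $2^{n/2}+1$ leaves.

## 4 Concluding remarks

One surrogate recovers the SDP bound at the root for any number of quadratic constraints. Keeping an exponential advantage over enumeration has a different cost. For fixed $J$, and up to the factors in Remark 2, the number of surrogates required is one for a single constraint, $\log\kappa$ for two, and $\kappa^{(J-2)/2}$ for three or more.

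We have not determined the best exponent of the tree size. For $J=1$ and one surrogate, Theorems 1 and 3 place the worst-case loss between $2^{n/2}$ and $2^{5n/8}$, up to polynomial factors. It also remains open whether surrogates with a guarantee like that of Theorem 1 can be computed efficiently, and how the counts change when additional variables or McCormick inequalities are admitted.
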